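# A short proof of the strong convergence of the visual classification method for inputs with a density

Claude

*Autonomous unpublished manuscript*

**Abstract.** The visual classification method classifies by the sign of a Gaussian blur of the labelled sample. Meng, Leung and Xu bounded its excess risk and showed that, with the scale cross-validated over a prescribed interval, its risk converges in probability to the Bayesian risk. We give a short proof of both results, assuming only that the sample is i.i.d. and the input has a density. Further blurring cannot increase the $L^2$ norm of the sampling error, so one variance calculation at the finest scale controls all coarser scales. For $l$ samples in $\mathbb R^n$, convergence follows for every data-dependent scale in a deterministic interval $[\alpha_l,\beta_l]$ with $\beta_l\to0$ and $l\alpha_l^n\to\infty$.

**Keywords:** Bayesian risk; Pattern classification; Scale space; Visual classification method

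## 1. Introduction

A basic question about a pattern classification method is whether its error approaches the smallest possible one, the Bayesian risk, as the training set grows. For rules built from kernel density estimates with a deterministic scale, positive answers go back to the 1960s [14,15]. The question is harder when the scale is selected from the training data, because an estimate for each fixed scale need not apply to the selected one.

The visual classification method (VCM) [16] is a rule of this second kind, motivated by scale space theory. Meng, Leung and Xu established a bound on its excess risk [9, Theorem 1] and its convergence in probability to the Bayesian risk [9, Theorem 3], which they call strong convergence. They assume that the input has a density on a bounded open set, and that the product of this density and the regression function is continuous on the closure. Their two proofs have nine and four steps, with the details in a supplement. Convergence can also be deduced from the general theory of data-dependent bandwidths [2–5], which rests on exponential inequalities.

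The aim of this paper is to prove both theorems directly, keeping the density assumption and dropping openness, boundedness and continuity. The sampling error at a coarse scale is a blurred copy of the sampling error at a finer one. A data-dependent scale therefore costs just one application of Jensen's inequality more than a deterministic scale, and the only tail bound needed is Markov's inequality.

Section 2 fixes the notation and recalls the VCM. Section 3 contains the two theorems and their complete proofs. Section 4 compares the argument with earlier ones, and Section 5 concludes.

## 2. The visual classification method

Let $D_l=\{(x_i,y_i)\}_{i=1}^l$ be an i.i.d. sample from a distribution $F$ on $X\times\{-1,1\}$, where $X\subseteq\mathbb R^n$ is measurable. The *risk* of a measurable discriminant function $f:X\to\{-1,1\}$ is its misclassification probability under $F$, denoted by $R(f)$. The *Bayesian risk* $OPT_F$ is the infimum of $R(f)$ over all such $f$. (The labels are introduced as $0,1$ in [9], but the sign rule and the simulations there use $\pm1$, as we do.)

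Throughout, the input distribution $P_X$ is assumed to have a Lebesgue density $p$. Let $E_y(x)$ be the conditional mean of the label at $x$, and put

$$m(x)=E_y(x)p(x)\quad(x\in X),\qquad m(x)=0\quad(x\notin X).$$

Then $|m|\le p$, so $m$ is integrable. All norms below refer to Lebesgue measure on $\mathbb R^n$.

For a scale $\sigma>0$, the Gaussian function, the blurred sample and the VCM discriminant are

$$g_\sigma(x)=\frac{e^{-\|x\|^2/2\sigma^2}}{(\sqrt{2\pi}\,\sigma)^n},\qquad u_\sigma(x)=\frac1l\sum_{i=1}^l y_i\,g_\sigma(x-x_i),\qquad f_{\sigma,D_l}=\operatorname{sgn}u_\sigma .$$

Either label may be taken as $\operatorname{sgn}0$. The learning strategy of [9] outputs $f_{\sigma^*,D_l}$, where $\sigma^*$ minimizes a cross-validation error over

$$\left[a\,l^{-\frac1{2n+2}},\ b\,l^{-\frac1{2n+2}}\right] \tag{1}$$

for fixed $0<a\le b$.

**Remark 1.** The function $f_{\sigma,D_l}$ is the kernel classification rule [3, Chapter 10] with a Gaussian Parzen window [11]. The property of this window that we exploit is the semigroup law

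$$g_\alpha*g_\tau=g_{\sqrt{\alpha^2+\tau^2}}, \tag{2}$$

which is the addition rule for independent Gaussian vectors.

## 3. Theoretical conclusions on the VCM

We split the error of the blurred sample into bias and noise:

$$u_\sigma-m=B_\sigma+N_\sigma,\qquad B_\sigma=m*g_\sigma-m,\qquad N_\sigma=u_\sigma-m*g_\sigma .$$

The bias is deterministic and satisfies the usual approximate identity estimate

$$\|B_\sigma\|_1\le\int\|m(\cdot-\sigma v)-m\|_1\,g_1(v)\,dv\longrightarrow0\qquad(\sigma\to0). \tag{3}$$

The limit follows by dominated convergence: the integrand is at most $2g_1(v)$, and $\|m(\cdot-h)-m\|_1\to0$ as $h\to0$ for every integrable $m$ [6, Proposition 8.5].

The first theorem bounds the excess risk at all scales above a given one. Its last assertion is the conclusion of [9, Theorem 1].

**Theorem 1.** *Assume that $P_X$ has a density, and let $\varepsilon>0$ and $\delta\in(0,1)$. There are constants $c_3,c_4>0$, depending only on $\varepsilon$, $\delta$ and $F$, with the following property. For every $l\ge1$ and $\alpha>0$, on an event of probability greater than $1-\delta$,*

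$$0\le R(f_{\sigma,D_l})-OPT_F<\varepsilon+P_X\Big\{0<|m|<c_3\sigma+\frac{c_4}{l\alpha^n}\Big\}\quad\text{for all }\sigma\ge\alpha. \tag{4}$$

*In particular, for any $c_1,c_2>0$, every $l\ge1$ and every $\sigma>0$,*

$$P\Big\{|R(f_{\sigma,D_l})-OPT_F|<\varepsilon+P_X\{0<|m|<Bound(\varepsilon,\delta,l,\sigma)\}\Big\}>1-\delta, \tag{5}$$

*where*

$$Bound(\varepsilon,\delta,l,\sigma)=2\varepsilon+\frac{c_1}{l^{1/2}}+c_2\sigma^{n+2}+c_3\sigma+\frac{c_4}{l^{1/2}\sigma^n}.$$

**Proof.** *Step 1: The noise is largest at the finest scale.* For $\sigma>\alpha$, put $\tau=\sqrt{\sigma^2-\alpha^2}$. By (2), $N_\sigma=N_\alpha*g_\tau$, so Jensen's inequality gives $N_\sigma^2\le N_\alpha^2*g_\tau$. Integrating, we obtain for every sample

$$\|N_\sigma\|_2\le\|N_\alpha\|_2\qquad(\sigma\ge\alpha). \tag{6}$$

For each $z$, the value $u_\alpha(z)$ is an average of $l$ i.i.d. variables with mean $(m*g_\alpha)(z)$. Hence $\mathbb E[N_\alpha(z)^2]\le l^{-1}\mathbb E[g_\alpha(z-x_1)^2]$, and integration over $z$ yields

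$$\mathbb E\|N_\alpha\|_2^2\le\frac{\|g_\alpha\|_2^2}{l}\le\frac{g_\alpha(0)}{l}<\frac1{l\alpha^n}. \tag{7}$$

*Step 2: Bias and noise control the risk.* A discriminant $f$ errs at $x$ with conditional probability $(1-f(x)E_y(x))/2$. Thus $R(f)=\frac12-\frac12\int_X fm$, which is minimized by $f=\operatorname{sgn}m$. Let $W=\{x\in X:f_{\sigma,D_l}(x)m(x)<0\}$. On $W$ we have $u_\sigma m\le0$, and hence $|m|\le|u_\sigma-m|$. Therefore

$$R(f_{\sigma,D_l})-OPT_F=\int_W|m|,\qquad 0<|m|\le|B_\sigma|+|N_\sigma|\ \text{ on }W. \tag{8}$$

For $t>0$, let $W_t=W\cap\{|m|\ge t\}$. Since $|m|\le p$,

$$0\le R(f_{\sigma,D_l})-OPT_F\le P_X\{0<|m|<t\}+\int_{W_t}|m|. \tag{9}$$

On $W_t$ we have $2|N_\sigma|\le t+N_\sigma^2/t\le|m|+N_\sigma^2/t$. Doubling the inequality in (8) and subtracting $|m|$ gives $|m|\le2|B_\sigma|+N_\sigma^2/t$ there, so

$$\int_{W_t}|m|\le2\|B_\sigma\|_1+\frac{\|N_\sigma\|_2^2}{t}. \tag{10}$$

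*Step 3: Choice of the constants.* By (3), choose $s>0$ such that $\|B_\sigma\|_1\le\varepsilon/4$ for all $\sigma\le s$. Choose $T>0$ such that $P_X\{|m|\ge T\}<\varepsilon$. Set

$$c_3=\frac Ts,\qquad c_4=\frac2{\varepsilon\delta}.$$

By (7) and Markov's inequality, the event $\|N_\alpha\|_2^2<1/(\delta l\alpha^n)$ has probability greater than $1-\delta$. On this event, take any $\sigma\ge\alpha$ and put $t=c_3\sigma+c_4/(l\alpha^n)$.

- If $\sigma\le s$, then (10) and (6) give $\int_{W_t}|m|<\varepsilon/2+1/(\delta c_4)=\varepsilon$.
- If $\sigma>s$, then $t>T$, so $\int_{W_t}|m|\le P_X\{|m|\ge T\}<\varepsilon$.

In both cases (9) gives (4). For (5), take $\alpha=\sigma$ and note that $t\le Bound(\varepsilon,\delta,l,\sigma)$, because $l\ge l^{1/2}$. $\square$

Since (4) holds for all $\sigma\ge\alpha$ on a single event, it applies to a scale chosen after seeing the data. This gives the strong convergence, including [9, Theorem 3].

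**Theorem 2.** *Assume that $P_X$ has a density. Let $0<\alpha_l\le\beta_l$ be deterministic, with $\beta_l\to0$ and $l\alpha_l^n\to\infty$. Let $\sigma_l^*$ be any random variable with values in $[\alpha_l,\beta_l]$, possibly depending on $D_l$. Then for every $\varepsilon>0$ and $\delta\in(0,1)$ there is $l(\varepsilon,\delta)$, which may depend on $F$ and the intervals, such that*

$$P\{R(f_{\sigma_l^*,D_l})-OPT_F\ge\varepsilon\}<\delta\qquad\text{for all }l>l(\varepsilon,\delta).$$

*In particular, this holds for the VCM with the scale cross-validated over (1).*

**Proof.** Apply (4) with $\varepsilon/2$ in place of $\varepsilon$ and with $\alpha=\alpha_l$. With probability greater than $1-\delta$,

$$R(f_{\sigma_l^*,D_l})-OPT_F<\frac\varepsilon2+P_X\{0<|m|<t_l\},\qquad t_l=c_3\beta_l+\frac{c_4}{l\alpha_l^n}.$$

Here $t_l\to0$, and the sets $\{0<|m|<t\}$ decrease to the empty set as $t\downarrow0$. The last probability is therefore below $\varepsilon/2$ for all large $l$. For the interval (1), $\beta_l\to0$ and $l\alpha_l^n=a^n\,l^{(n+2)/(2n+2)}\to\infty$. $\square$

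**Remark 2.** When $X$ is bounded, as in [9], strong convergence alone needs only (3) and (6)–(8). With the Cauchy–Schwarz inequality, these give

$$\mathbb E\,R(f_{\sigma_l^*,D_l})-OPT_F\le\mathbb E\int_X\big(|B_{\sigma_l^*}|+|N_{\sigma_l^*}|\big)\le\sup_{0<\sigma\le\beta_l}\|B_\sigma\|_1+\sqrt{\frac{\operatorname{vol}(X)}{l\alpha_l^n}}\longrightarrow0,$$

and Markov's inequality finishes the proof. The threshold $t$ and Step 3 serve to obtain the particular form (5) and to cover unbounded $X$.

## 4. Comparison with earlier proofs

### 4.1. The original proof

The proof outlined in [9] estimates $u_\sigma$ point by point. It uses an exponential tail bound, a correction factor for the boundary of $X$, and a comparison of Gaussian averages at two scales. It then passes from pointwise deviations to the measure of an exceptional set, and finally removes the correction factor.

Extending $m$ by zero and measuring the errors in integral norms makes these operations unnecessary. The minimization of $Bound$ in [9, Theorem 2], which suggests the interval (1), is not needed for convergence either. Moreover, the bound in [9] is stated for a fixed scale, whereas (4) directly justifies substituting the cross-validated one.

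### 4.2. Proofs through kernel density estimation

Consistency with a data-dependent scale is a classical subject, and we do not claim the statement of Theorem 2 as new. The earlier arguments known to us control the noise over a range of scales in one of three ways.

- Devroye and Penrod [4] and Devroye and Györfi [2, Chapter 6] treat automatic kernel density estimates by approximation and discretization, combined with exponential inequalities. Related classification results are in [3, Chapter 25]. This work covers general kernels and is the closest in scope to Theorem 2.
- Einmahl and Mason [5] obtain almost sure rates, uniform in the bandwidth, for bounded densities. They use entropy bounds, dyadic blocks of bandwidths and Talagrand's inequality.
- The short sup-norm arguments of Parzen [11] and Nadaraya [10] can be adapted to all $\sigma\ge\alpha$. The first uses Fourier inversion and the empirical characteristic function. The second uses integration by parts and a uniform deviation bound for the empirical distribution function. Both give noise of order $l^{-1/2}\alpha^{-n}$ and so require $l\alpha^{2n}\to\infty$. This covers (1), but not the full range of Theorem 2.

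In the present proof, the deterministic inequality (6) does this work. What remains is a bias and variance calculation of the kind already needed for a single deterministic scale.

### 4.3. Origin of the ingredients

The individual ingredients are known. Formula (8) is the standard plug-in argument [3, Chapter 2], and controlling the risk by an integrated squared error goes back at least to Wolverton and Wagner [15]. Estimate (7) is the usual integrated variance bound [13, Chapter 1]. A variance and Cauchy–Schwarz argument like that of Remark 2 is applied to Gaussian-smoothed empirical measures at a fixed scale in [8].

Silverman [12] used the semigroup law to show that the number of modes of a univariate Gaussian kernel estimate is monotone in the scale. The same law underlies the scale space analysis of Chaudhuri and Marron [1]. Inequality (6) is the familiar $L^2$ contractivity of the heat semigroup, and an analogous monotonicity for smoothed Wasserstein distances appears in [7]. Our contribution is to use this contraction to handle the data-dependent scale, and to derive both theorems of [9] from it.

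## 5. Conclusion and discussion

For i.i.d. data whose input has a density, the risk bound and the strong convergence of the VCM follow from one variance estimate and the fact that blurring contracts the noise. The bound holds simultaneously at all scales above a given one. Convergence uses nothing about cross-validation except the interval over which it searches.

The argument relies on the semigroup law, so it does not replace the general theory for arbitrary kernels. As in [9], strong convergence means convergence in probability to the Bayesian risk. The constant $c_3$ depends on the distribution, and no distribution-free rate is asserted.
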